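# Beyond Static Byzantine Workers: A Square-Root Law for Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax error of distributed convex learning with bounded noise when the set of Byzantine workers changes over time. With $m$ workers, $T$ rounds, noise level $\sigma$ and a domain of radius $D$, corrupting one worker for $\ell$ consecutive rounds adds $\sigma D\sqrt{\ell}/(mT)$ to the error, and these prices add up. A polynomial-time aggregation rule attains this bound against a fully adaptive adversary, for any corrupted fraction bounded away from one half. It does not need to know the number, timing or duration of the faults. The rule adapts the barrier technique that Awasthi, Cortes, Mansour and Mohri introduced for resolving fairness complaints. In the stochastic setting, we give a matching lower bound for every feasible list of durations. In the adversarial setting, we prove the corresponding regret bound.

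## 1 Introduction

Large models are trained on many machines, and some of these machines may return wrong gradients. Most of the theory of Byzantine-robust learning assumes that the faulty machines are the same throughout training. Over a long run, however, machines fail and recover, and compromised machines are repaired. Every machine may be faulty at some point, although few are faulty at once.

What does a temporary fault cost? The two extremes are understood. If a fixed fraction $\delta$ of the workers is Byzantine, the statistical error of convex learning is of order $\sigma D(1/\sqrt{mT}+\delta/\sqrt T)$, up to logarithms (Alistarh et al., 2018). If the Byzantine set can change in every round, convergence is impossible (Karimireddy et al., 2021). Dorfman et al. (2024) raised the question of what happens in between, and gave upper bounds in terms of the number of iterations of their method during which some identity changes. To our knowledge, the optimal rate has remained open.

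We answer this question for convex losses. Call an interval during which a given worker is corrupted a *break-in*. If the break-ins have lengths $\ell_1,\dots,\ell_P$, then the optimal statistical error is

$$
\tilde\Theta\Big(\frac{\sigma D}{\sqrt{mT}}+\frac{\sigma D}{mT}\sum_{b=1}^P\sqrt{\ell_b}\Big). \tag{1}
$$

The lower bound requires that logarithmically many workers can be corrupted at once. Formula (1) contains both extremes, and it shows that the number of identity changes alone does not determine the rate.

The main difficulty is deciding when to trust a worker again. A server that never does so runs out of workers. A server that does so freely lets short faults undo the exclusion of a persistent attacker. Awasthi et al. (2020) met the same difficulty in another context. They fix incompatible fairness criteria in response to complaints, and cheap criteria must not be allowed to repeatedly undo an expensive one. In their algorithm, each fix raises a *barrier* equal to its cost, and later complaints pay that barrier down jointly. We treat the exclusion of a worker as such a fix. The adversary's schedule takes the role of the offline solution against which the algorithm is competitive.

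Section 2 defines the model. Section 3 presents the aggregation rule. We then derive matching upper and lower bounds in the stochastic setting (Section 4) and a regret bound in the adversarial setting (Section 5). Section 6 discusses earlier work. All proofs are in the appendix.

## 2 Mobile Fault Model

A server interacts with $m$ workers for $T$ rounds. In round $t$ it broadcasts a query point. We write $\mu_t\in\mathbb R^d$ for the gradient, or a subgradient, of the loss at that point. Worker $i$ draws $\mu_t+\xi_{i,t}$. Given the past, the vectors $\xi_{1,t},\dots,\xi_{m,t}$ are independent, have mean zero, and satisfy $\|\xi_{i,t}\|\le\sigma$. This is the noise assumption of Alistarh et al. (2018) and of the dynamic results of Dorfman et al. (2024).

The adversary sees the past and the current draws. It then picks a set $B_t$ of at most $f$ workers and replaces their reports arbitrarily. We assume that $f\le(\frac12-\gamma)m$ for a constant $\gamma\in(0,\frac12)$, and we write $\delta=f/m$.

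**Break-ins.** Partition each worker's corrupted rounds into intervals, for instance the maximal ones. These intervals are the break-ins. Break-in $b$ occupies an interval $I_b$ of length $\ell_b$. We define

$$
W=\sum_b\sqrt{\ell_b},\qquad W^+=\sum_b\sqrt{\ell_b}\,\log\frac{e^2T}{\ell_b}.
$$

Both quantities are increasing in each $\ell_b\le T$, and $W\le W^+\le W\log(e^2T)$.

**Knowledge and notation.** The aggregation rule knows $\sigma$, $\gamma$, $T$ and a failure probability $\beta\in(0,1)$. It knows nothing else about the schedule. We set

$$
s=\sigma\sqrt{2\log(8m^2T^3/\beta)}.
$$

The symbol $\lesssim$ and the constants $C,C_0,C_1,C_2$ depend only on $\gamma$. A *level-$k$ block* is an interval $\{a2^k+1,\dots,(a+1)2^k\}$ with $a\ge0$ an integer and $0\le k\le\lceil\log_2T\rceil$.

## 3 Gradient Aggregation

### 3.1 Description

In each round, the aggregation rule turns the reports into an estimate $\hat g_t=\mu_t+e_t$. Convergence proofs for convex losses use two properties of the errors: their squares have a small sum, and a certain linear statistic of them is small. We therefore let the optimizer announce, before round $t$, a linear map $M_t$ into a fixed Euclidean space, with operator norm at most one. Our goal is to bound both $\|\sum_tM_te_t\|$ and $\sum_t\|e_t\|^2$.

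The rule first removes gross outliers. A report *passes* if more than half of that round's reports are within distance $2\sigma$ of it. Each report that does not pass is replaced by one that does. We write $z_{i,t}$ for the result. Honest reports always pass, and a passing report is within $2\sigma$ of an honest one. Hence

$$
z_{i,t}=\mu_t+\xi_{i,t}\ \text{ for } i\notin B_t,\qquad \|z_{i,t}-\mu_t\|\le3\sigma\ \text{ for all } i. \tag{2}
$$

The estimate $\hat g_t$ is the average of $z_{i,t}$ over an *active set* $A_t$ of exactly $n=\lceil m/2\rceil$ workers, chosen before the round. The other workers are *benched*. They continue to report, and their reports are used to check the active workers.

### 3.2 Audits

To check a worker over an interval, we need an estimate of what it should have reported there. A median of the workers' sums is not enough, since all workers may have been corrupted somewhere in the interval. The procedure of Figure 1 removes outliers one time scale after another.

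> **Input:** a block $I_0$ and vectors $v_{j,t}$ for $j\in[m]$, $t\in I_0$.
>
> For each block $I\subseteq I_0$, from the shortest to the longest, set $u=s\sqrt{|I|}$ and do:
>
> 1. If $I=\{t\}$, let $a_j=v_{j,t}$. Otherwise, let $a_j$ be the sum of the outputs $a'_j$ of the two halves of $I$.
> 2. Among balls centered at one of the $a_j$ and containing at least $m/2$ of them, take a smallest one. Let $c$ be its center and $r$ its radius.
> 3. If $r>6u/\gamma$, let $R=0$. Otherwise, let $R$ be the least number in $\{2^p\cdot32u/\gamma:p=0,1,\dots\}$ such that
> $$\frac1m\sum_j\|a_j-c\|\,\mathbb 1(\|a_j-c\|\le R)\le\frac{\gamma R}{16}.$$
> 4. Output $a'_j=a_j$ if $\|a_j-c\|\le R$, and $a'_j=c$ otherwise.
>
> **Return** the center $c$ of $I_0$.

*Figure 1: The audit.*

For an interval $J$, let $E_k(J)$ be the sum of $\sqrt{\min(\ell_b,2^k)}$ over all pairs $(b,t)$ such that $t\in J$ is the first or last round of break-in $b$. Let $E_{k,i}(J)$ be the same sum restricted to the break-ins of worker $i$. Both are additive in $J$ and nondecreasing in $k$. Summing a geometric series over the levels with $2^k\le\ell_b$, and counting the remaining levels, gives

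$$
\sum_kE_k([T])\lesssim W^+. \tag{3}
$$

**Lemma 1.** *Let $J$ be an interval inside a level-$k$ block $I_0$, and let $v_{j,t},\nu_t,\eta_{j,t}$ vanish for $t\notin J$. Suppose that $v_{j,t}=\nu_t+\eta_{j,t}$ whenever $j\notin B_t$, and that $\|\sum_{t\in I}\eta_{j,t}\|\le s\sqrt{|I|}$ for every $j$ and every block $I$. Then the audit returns a point within distance $C_1s\,(2^{k/2}+E_k(J)/m)$ of $\sum_t\nu_t$.*

### 3.3 Complaints

For each worker $i$ and level $k$, we run a test that may *fire* at the end of a round. The firings cut the level-$k$ blocks into *$(i,k)$-windows*: a window ends when its block ends or when the test $(i,k)$ fires. We define the masks

$$
w^0_{i,t}=\mathbb 1(i\in A_t),\qquad w^{k+1}_{i,t}=w^k_{i,t}\cdot\mathbb 1\big(t\text{ is in the first }(i,k)\text{-window of its level-}k\text{ block}\big).
$$

All masks for round $t$ are determined before that round. Once a test fires, the rest of its block is hidden from that worker's tests at higher levels. This limits how much a short break-in can contribute to a test at a long time scale.

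The *drift* of worker $i$ at level $k$ on an interval $J$ is

$$
S^k_i(J)=\sum_{t\in J}w^k_{i,t}M_t(z_{i,t}-\mu_t).
$$

When $J$ lies in a level-$k$ block, we estimate the unknown part $\sum_{t\in J}w^k_{i,t}M_t\mu_t$ by auditing the vectors $v_{j,t}=\mathbb 1(t\in J)\,w^k_{i,t}M_tz_{j,t}$ on that block. We write $\hat S^k_i(J)$ for the resulting estimate of the drift.

The test $(i,k)$ fires in round $t$ if $w^k_{i,t}=1$ and

$$
\|\hat S^k_i(J)\|>(C_1+3)\,s\,2^{k/2} \tag{4}
$$

for some interval $J$ that lies in the current window and ends at $t$. If any test of worker $i$ fires, we register one *complaint* against $i$. Its level is the largest $k$ that fired, and its cost is $2^{k/2}$. Only active workers can receive complaints.

### 3.4 Algorithm

A complaint sends a worker to the bench, so some benched worker must be recalled. As an informal example, suppose we always recall the worker that has waited longest, and clear its record. Let one worker be corrupted throughout. In each stretch of $N$ rounds, it builds up a drift of order $\sigma\sqrt N$ and is benched. The adversary then uses $O(m)$ very short break-ins to have other workers benched, which brings the attacker back. The total drift is of order $\sigma T/\sqrt N$. In contrast, $W$ is of order $\sqrt T+mT/N$, which is far smaller than $T/\sqrt N$ when $m^2\ll N\ll T$.

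The algorithm of Figure 2 prevents this with barriers. A worker benched by a costly complaint returns only after its barrier has been paid off. Every payment lowers all barriers on the bench, and a constant fraction of these belong to workers that are currently honest.

> **Initialize:** any active set of $n$ workers, and barriers $\kappa_i=0$ for all $i$.
>
> For $t=1,\dots,T$ do:
>
> 1. Receive $M_t$ and the reports, and compute the $z_{i,t}$.
> 2. Output $\hat g_t=\frac1n\sum_{i\in A_t}z_{i,t}$.
> 3. Run the tests (4).
> 4. For each complaint, in any order, do:
>    - (a) Bench its worker $i$ and set $\kappa_i$ to the cost of the complaint.
>    - (b) Subtract the smallest barrier on the bench from every barrier on the bench.
>    - (c) Activate one benched worker whose barrier is zero.

*Figure 2: Barrier aggregation.*

**Theorem 1.** *The algorithm of Figure 2 runs in time polynomial in $m$, $T$ and the dimensions. Against any adversary, with probability at least $1-\beta$,*

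$$
\max\Big\{\Big\|\sum_{t=1}^TM_te_t\Big\|,\ \Big(\sum_{t=1}^T\|e_t\|^2\Big)^{1/2}\Big\}\le\mathcal E:=C\,s\Big(\sqrt{\frac Tm}+\frac{W^+}{m}\Big),
$$

*where $W^+$ refers to the schedule that actually occurs.*

The proofs of Lemma 1 and Theorem 1 are in Appendix A.

## 4 Stochastic Setting

### 4.1 Algorithms

Let $F$ be a convex loss, and let $\mathcal X$ be a closed convex subset of the ball of radius $D$ about the origin. The error of an output $\bar x\in\mathcal X$ is $F(\bar x)-\min_{\mathcal X}F$. We feed the estimates $\hat g_t$ to two standard methods: projected gradient descent with adaptive step sizes, and the accelerated method of Lan (2012).

**Theorem 2.** *Each of the following holds with probability at least $1-\beta$.*

*(a) If the subgradients have norm at most $G$, adaptive gradient descent has error $O(GD/\sqrt T+D\mathcal E/T)$.*

*(b) If $F$ is convex and $L$-smooth on $\mathbb R^d$ and has a global minimizer in $\mathcal X$, the same method has error $O(LD^2/T+D\mathcal E/T)$.*

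*(c) If $F$ is $L$-smooth and a bound $\bar{\mathcal E}\ge\mathcal E$ is given, the accelerated method has error $O(LD^2/T^2+D\bar{\mathcal E}/T)$.*

Only the step size in (c) uses information about the schedule. In high dimension, the terms $GD/\sqrt T$ and $LD^2/T^2$ are already necessary for $T$ exact gradient queries (Nemirovski and Yudin, 1983; Woodworth et al., 2018). The remaining term is the upper bound in (1).

### 4.2 Lower bound

We say that an adversary *respects* the list $\ell_1,\dots,\ell_P$ if its break-ins can be assigned to distinct entries of the list, each at least as large as the break-in's length. The lengths in any schedule satisfy $\sum_b\ell_b\le fT$, so we consider lists with this property.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\log_2T+1\le f<m/2$, and let $\ell_1,\dots,\ell_P\in[T]$ satisfy $\sum_b\ell_b\le fT$. Let*

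$$
0<h\le c_0\,\sigma\Big(\frac1{\sqrt{mT}}+\frac1{mT}\sum_b\sqrt{\ell_b}\Big).
$$

*Then, for every randomized algorithm, there are a loss $F(x)=\pm hx$ on $[-D,D]$, a noise distribution, and an adversary respecting the list, such that the error is at least $hD$ with probability at least $1/4$. The adversary draws its schedule before the first round.*

For constant $\beta$, the statistical terms in Theorems 2 and 3 thus agree within a factor $O(\log^{3/2}(mT))$, for every such list. Taking the worst list with $P$ entries gives the rate in terms of the number of faults.

**Corollary 1.** *Suppose that $f\ge\log_2T+1$ and that there are at most $P$ break-ins, where $f\le P\le fT$. Then the optimal statistical error is $\tilde\Theta\big(\sigma D\sqrt{(1+\delta P)/(mT)}\big)$.*

The table lists the Byzantine term of (1) for several schedules. The proofs for this section are in Appendix B.

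| Schedule | Byzantine term, up to logarithms |
|---|---|
| $f$ fixed workers | $\sigma D\,\delta/\sqrt T$ |
| $S$ equal periods, each with its own $f$ workers | $\sigma D\,\delta\sqrt{S/T}$ |
| a new set in every round | $\sigma D\,\delta$ |
| $P$ one-round faults | $\sigma D\,P/(mT)$ |

## 5 Adversarial Setting

Theorem 1 places no restriction on how $\mu_t$ varies, and the algorithm does not rely on repeated queries. It therefore applies when the loss changes in every round. Suppose that the server plays $x_t\in\mathcal X$ and that the adversary chooses a convex loss $F_t$ before the noise of round $t$ is drawn. Let $\mu_t\in\partial F_t(x_t)$. The server learns about $F_t$ only through the workers.

**Theorem 4.** *With probability at least $1-\beta$, adaptive gradient descent with barrier aggregation satisfies, for all $x\in\mathcal X$,*

$$
\sum_{t=1}^T\big(F_t(x_t)-F_t(x)\big)\le3D\Big(\sum_{t=1}^T\|\mu_t\|^2\Big)^{1/2}+5D\mathcal E .
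$$

A break-in of length $\ell$ therefore adds $\tilde O(\sigma D\sqrt\ell/m)$ to the regret. By averaging the iterates, Theorem 3 shows that this price is necessary even for a fixed loss. The proof is in Appendix C.

## 6 Related Work

The barrier comes from the adversarial algorithm of Awasthi et al. (2020). So does the plan of charging each cycle of raising and paying a barrier to an offline solution. In their model, conflicts are the edges of a fixed graph. Here they come from the limited size of the bench, and the payment rule becomes a version of the Landlord rule for caching (Young, 2002). Lemma 3 below is an argument of that type.

Alistarh et al. (2018) settled the static convex problem by permanently removing workers whose running sums stray from the median. We take from them the per-round outlier check and the idea of monitoring gradients together with their inner products with the iterates. Allen-Zhu et al. (2021) extended this filter to non-convex losses, and allow identities to change at the boundaries of fixed windows. Karimireddy et al. (2021) and Shi et al. (2025) study methods built on robust aggregators, with a fixed Byzantine set. Kane et al. (2024) study online mean estimation with a fixed set of malicious sensors.

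Mobile adversaries go back to Ostrovsky and Yung (1991) in cryptography. In optimization, Turan et al. (2022) consider corruptions that occur at random. The work closest to ours is that of Dorfman et al. (2024). Each iteration of their method uses a random number of gradient evaluations. For smooth convex losses and $N$ iterations, their statistical error is

$$
\tilde O\Big(\sigma D\sqrt{(\delta^2+1/m)/N}+\sigma D\,N_d/N\Big),
$$

where $N_d$ counts the iterations during which some identity changes. This charges an isolated one-round fault $\sigma D/N$, whereas our bound charges it a factor of about $m$ less.

For constant $\delta$, their bound also makes about $\sqrt N$ such iterations free. Theorem 3 shows that this cannot carry over to schedules timed by gradient evaluations, where $S$ periods already multiply the Byzantine term by $\sqrt S$. As we read their analysis, the affected iterations are fixed independently of the random batch sizes. A schedule timed by gradient evaluations is more likely to hit the long batches.

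Several standard tools are also used. The smallest majority ball is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Dyadic blocks are common in strongly adaptive learning (Daniely et al., 2015). The lower bound uses the mixture argument for Huber contamination (Chen et al., 2018). It is applied to batches of samples, as in Qiao and Valiant (2018) and Alistarh et al. (2018), and we extend it to many time scales at once.

## 7 Conclusion

In convex learning with bounded noise, a Byzantine fault is priced by the square root of its duration. One aggregation rule attains this price for all schedules, in both the stochastic and the adversarial setting.

Some gaps remain. Our bounds differ by logarithmic factors, the constants are exponential in $1/\gamma$, and the lower bound needs $f\ge\log_2T+1$. The algorithm stores all past reports, and we have not optimized its running time. We do not treat heavy-tailed noise or heterogeneous data.

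## A Gradient Aggregation

### A.1 Audits

**Proof of Lemma 1.** We first bound the radius in step 3. Let $R_p=2^p\cdot32u/\gamma$. For every $x\ge0$, we have $\sum_p(x/R_p)\mathbb 1(x\le R_p)\le2$. Averaging over $x=\|a_j-c\|$ shows that fewer than $32/\gamma$ values of $p$ violate the condition in step 3. Hence $R\lesssim u$.

Call $(j,t)$ *marked* if $t\in J$ and $j\in B_t$. For a block $I$, let $U(I)$ be the set of workers with at least one unmarked round in $I$. Then $|U(I)|\ge m-f\ge(\frac12+\gamma)m$. Write $\eta_j(I)=\sum_{t\in I}\eta_{j,t}$, so that $\|\eta_j(I)\|\le u$.

For the analysis, we attach two points $q^-$ and $q$ to each block. If $I=\{t\}$, let $q^-=\nu_t$. Otherwise, let $q^-$ be the sum of the points $q$ of the two halves. Put $\Delta=\|c-q^-\|$. Let $q=q^-$ if $\Delta+u\le R/2$, and let $q=c$ otherwise. Define

$$
V^-=\frac1m\sum_{j\in U(I)}\|a_j-\eta_j(I)-q^-\|,\qquad V=\frac1m\sum_{j\in U(I)}\|a'_j-\eta_j(I)-q\|.
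$$

We claim that every block satisfies

$$
\|q-q^-\|\le\frac9\gamma\,(V^--V). \tag{5}
$$

*Case 1: $\Delta+u\le R/2$.* Here $q=q^-$. If $a_j$ is replaced by $c$, then

$$
\|a_j-\eta_j(I)-q\|\ge R-\Delta-u\ge\Delta+u\ge\|c-\eta_j(I)-q\|.
$$

Hence $V\le V^-$, which gives (5).

*Case 2: $\Delta+u>R/2$.* Here $q=c$. Let $V'=V^-+u$, so that $\frac1m\sum_{j\in U(I)}\|a_j-q^-\|\le V'$. By Markov's inequality, at least $|U(I)|-\gamma m\ge m/2$ points lie within $V'/\gamma$ of $q^-$. Also, the ball of step 2 contains at least $m/2-f\ge\gamma m$ points of $U(I)$, each at distance at least $\Delta-r$ from $q^-$. These two facts give

$$
r\le2V'/\gamma,\qquad V'\ge\gamma(\Delta-r),\qquad\text{and hence}\qquad\Delta\le3V'/\gamma .
$$

If $R=0$, then $r>6u/\gamma$, so $V^->2u$. All outputs equal $c$, so $V\le u$.

If $R>0$, then $r\le6u/\gamma$ and $\gamma R\ge32u$. Therefore

$$
V^-\ge\gamma(R/2-u-r)-u\ge\gamma R/2-8u\ge\gamma R/4,\qquad V\le\gamma R/16+u\le\gamma R/8 .
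$$

In both situations, $V^-\ge2u$ and $V\le V^-/2$. Thus $\Delta\le9V^-/(2\gamma)\le\frac9\gamma(V^--V)$, which proves (5).

We now sum (5) over the blocks. We always have $\|c-q\|\le R/2$. Hence every worker, in $U(I)$ or not, satisfies

$$
\|a'_j-\eta_j(I)-q\|\le\tfrac32R+u\le C_0u .
$$

At a single round, $V^-=0$. For a longer block $I$, the triangle inequality gives

$$
V^-(I)\le\sum_{I'\text{ half of }I}\Big(V(I')+\frac{C_0s\sqrt{|I'|}}m\,|U(I)\setminus U(I')|\Big).
$$

By construction, $q(I_0)-\sum_t\nu_t=\sum_I(q(I)-q^-(I))$. In the sum of (5), the terms $V(I')$ cancel, leaving

$$
\Big\|q(I_0)-\sum_t\nu_t\Big\|\le\frac{9C_0s}{\gamma m}\sum_I\sum_{I'\text{ half of }I}\sqrt{|I'|}\,|U(I)\setminus U(I')| .
$$

A worker belongs to $U(I)\setminus U(I')$ only if $I'$ is a maximal fully marked block of that worker. A maximal marked run of length $\ell$ contains at most two such blocks of each size. The square roots of their lengths thus sum to at most $7\sqrt\ell$. By subadditivity of the square root, the double sum is at most $7\sum_b\sqrt{|I_b\cap J|}$.

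A break-in that meets $J$ either has an endpoint in $J$ or contains $J$, and at most $f$ break-ins contain $J$. Hence $\sum_b\sqrt{|I_b\cap J|}\le E_k(J)+f2^{k/2}$. Finally, the returned center is within $R/2\lesssim s2^{k/2}$ of $q(I_0)$. ∎

### A.2 Noise and windows

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $Z$ is a sum of $N$ martingale differences in a Hilbert space, each of norm at most $\sigma$, then $\Pr(\|Z\|\ge x)\le2\exp(-x^2/(2N\sigma^2))$.

The masks, the maps $M_t$ and the sets $A_t$ are determined before round $t$. A union bound over at most $4m^2T^3$ events therefore shows that, with probability at least $1-\beta$,

$$
\Big\|\sum_{t\in J}w^k_{i,t}M_t\xi_{j,t}\Big\|\le s\sqrt{|J|}\quad\text{for all }i,j,k\text{ and all intervals }J, \tag{6}
$$

$$
\Big\|\sum_t\sum_{i\in A_t}M_t\xi_{i,t}\Big\|\le s\sqrt{nT},\qquad\Big\|\sum_{i\in A_t}\xi_{i,t}\Big\|\le s\sqrt n\quad\text{for all }t. \tag{7}
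$$

These sums involve the draws before corruption. We assume (6) and (7) from now on. The rest of the argument is deterministic, so it covers adaptive schedules.

Apply Lemma 1 with $\nu_t=w^k_{i,t}M_t\mu_t$ and $\eta_{j,t}=w^k_{i,t}M_t\xi_{j,t}$ on $J$. By (2) and (6),

$$
\|\hat S^k_i(J)-S^k_i(J)\|\le C_1s\,\big(2^{k/2}+E_k(J)/m\big). \tag{8}
$$

**Lemma 2.** *Let $C_2=2C_1+6$.*

*(a) If the interval $J$ lies in an $(i,k)$-window, then $\|S^k_i(J)\|\le C_2s\,(2^{k/2}+E_k(J)/m)$.*

*(b) If $J$ is any interval with $|J|\le\ell$, for an integer $1\le\ell\le2^{k-1}$, then $\|S^k_i(J)\|\le C_2s\,(3\sqrt\ell+E_k(J)/m)$.*

**Proof.** (a) Remove the last round of $J$. By (2), this changes the drift by at most $3\sigma\le3s$. Next remove any trailing rounds with mask zero. If the remaining interval is nonempty, it was tested in its last round, and the test did not fire because the window continued. The claim follows from (4) and (8).

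(b) Let $k'=\lceil\log_2\ell\rceil<k$, and fix a level-$k'$ block. For each level $k''$ with $k'\le k''<k$, the first $(i,k'')$-window of the enclosing level-$k''$ block meets our block in an initial segment, possibly empty. On our block, $w^k_{i,t}$ therefore equals $w^{k'}_{i,t}$ on an initial segment of the first $(i,k')$-window, and it is zero afterwards.

The interval $J$ meets at most two level-$k'$ blocks. Apply (a) at level $k'$ in each of them, and use $2\cdot2^{k'/2}\le3\sqrt\ell$ and $E_{k'}\le E_k$. ∎

### A.3 Barriers

Call a complaint *recurrent* if it occurs during a break-in of its worker, and that worker receives a later complaint during the same break-in.

**Lemma 3.** *The total cost of the recurrent complaints is at most $f/(\gamma m)$ times the total cost of the other complaints.*

**Proof.** Let $\Lambda$ be the sum, over all executions of step 4(b), of the amount subtracted from each barrier. Attribute each positive barrier to the complaint that raised it.

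The worker of a recurrent complaint becomes active again before its break-in ends. Its barrier is thus paid in full, in rounds during which that worker is corrupted. Consequently, at most $f$ barriers of recurrent complaints are lowered in any one payment. The total cost of these complaints is therefore at most $f\Lambda$.

During a payment, the bench holds $m-n+1>m/2$ workers. If the payment is positive, all of them have positive barriers. At least $m/2-f\ge\gamma m$ of these barriers come from complaints that are not recurrent. The total cost of such complaints is therefore at least $\gamma m\Lambda$. ∎

**Lemma 4.** *The total cost of all complaints is $\lesssim W^+$.*

**Proof.** Let $\lambda=(3C_2+1)^{-2}$. At level $k$, call a break-in *long* if its length is at least $\lambda2^k$, and *short* otherwise. Call a level-$k$ complaint *covered* if it occurs during a long break-in of its worker.

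A covered complaint that is not recurrent is the last complaint in its break-in $b$, and it costs at most $\sqrt{\ell_b/\lambda}$. These complaints cost at most $(3C_2+1)W$ in total.

Now consider an uncovered level-$k$ complaint against worker $i$ in round $t$. Let $J$ be an interval that satisfied (4). We claim that

$$
2^{k/2}\le(3C_2+1)\,E_{k,i}(J)+(C_1+C_2)\,E_k(J)/m. \tag{9}
$$

Suppose first that a long break-in of $i$ meets $J$. It does not contain $t$, so it ends in $J$. Then $E_{k,i}(J)\ge\sqrt{\lambda2^k}$, which gives (9).

Otherwise, all break-ins of $i$ that meet $J$ are short. Summing over them and using (2),

$$
S^k_i(J)=\sum_{\tau\in J}w^k_{i,\tau}M_\tau\xi_{i,\tau}+\sum_b\Big(S^k_i(J\cap I_b)-\sum_{\tau\in J\cap I_b}w^k_{i,\tau}M_\tau\xi_{i,\tau}\Big).
$$

By (6) and Lemma 2(b),

$$
\|S^k_i(J)\|/s\le2^{k/2}+(3C_2+1)\sum_b\sqrt{\ell_b}+C_2E_k(J)/m .
$$

All of these break-ins have an endpoint in $J$, except possibly one that contains $J$. Hence $\sum_b\sqrt{\ell_b}\le E_{k,i}(J)+\sqrt{\lambda2^k}$, and

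$$
\|S^k_i(J)\|/s\le2\cdot2^{k/2}+(3C_2+1)E_{k,i}(J)+C_2E_k(J)/m .
$$

On the other hand, (4) and (8) give $\|S^k_i(J)\|/s>3\cdot2^{k/2}-C_1E_k(J)/m$. Comparing the two bounds proves (9).

For fixed $i$ and $k$, the intervals $J$ of different complaints lie in different windows, so they are disjoint. Summing (9) and using (3), the uncovered complaints cost at most

$$
(C_1+4C_2+1)\sum_kE_k([T])\lesssim W^+ .
$$

We have now bounded all complaints that are not recurrent, and Lemma 3 bounds the rest. ∎

### A.4 Proof of Theorem 1

Each round uses at most $O(mT\log(2T))$ audits, and each audit takes polynomial time.

Let $i_b$ be the worker of break-in $b$. By (2),

$$
n\sum_tM_te_t=\sum_t\sum_{i\in A_t}M_t\xi_{i,t}+\sum_b\Big(S^0_{i_b}(I_b)-\sum_{t\in I_b}w^0_{i_b,t}M_t\xi_{i_b,t}\Big).
$$

By (6) and (7), the noise terms have total norm at most $s\sqrt{nT}+sW$. It remains to bound the drifts.

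Fix $b$, and let $i=i_b$ and $k_b=\lceil\log_2\ell_b\rceil$. Let $N_{b,k}$ be the number of firings of the test $(i,k)$ during $I_b$. We write

$$
w^0_{i,t}=w^{k_b}_{i,t}+\sum_{k<k_b}\big(w^k_{i,t}-w^{k+1}_{i,t}\big).
$$

The difference $w^k_{i,t}-w^{k+1}_{i,t}$ is zero on the first $(i,k)$-window of each block, and it equals $w^k_{i,t}$ on the other windows. Each of those other windows starts right after a firing, so at most $1+N_{b,k}$ of them meet $I_b$. At level $k_b$, the interval $I_b$ meets at most two blocks, and hence at most $2+N_{b,k_b}$ windows. Applying Lemma 2(a) to the intersection of each of these windows with $I_b$ gives

$$
\|S^0_i(I_b)\|\le C_2s\sum_{k\le k_b}\Big((2+N_{b,k})2^{k/2}+\frac{E_k(I_b)}m\Big).
$$

We sum over $b$ and bound the three parts separately.

- The terms $2\cdot2^{k/2}$ form geometric series, with total $O(W)$.
- The firings of one worker in one round contribute at most four times the cost of the resulting complaint. By Lemma 4, the terms $N_{b,k}2^{k/2}$ have total $\lesssim W^+$.
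- Each round lies in at most $f$ break-ins. By (3), the last terms have total at most $\frac fm\sum_kE_k([T])\lesssim W^+$.

Since $n\ge m/2$, this proves the bound on $\|\sum_tM_te_t\|$.

For the second bound, (2) and (7) give $\|e_t\|\le s/\sqrt n+4\sigma|B_t|/n$. The sequence $(|B_t|)_t$ is the sum of the indicator vectors of the intervals $I_b$. By the triangle inequality, its Euclidean norm is at most $W$. Hence

$$
\Big(\sum_t\|e_t\|^2\Big)^{1/2}\le s\sqrt{T/n}+4\sigma W/n. \qquad ∎
$$

## B Stochastic Setting

### B.1 Proof of Theorem 2

For (a) and (b), apply Theorem 4, which is proved in Appendix C, with $F_t=F$. Output the average iterate. By convexity, its error is at most $\mathrm{Reg}/T$, where $\mathrm{Reg}=\sum_t(F(x_t)-\min_{\mathcal X}F)$. Part (a) follows at once.

In (b), smoothness gives $\|\mu_t\|^2\le2L(F(x_t)-\min F)$. Thus $\mathrm{Reg}\le3D\sqrt{2L\,\mathrm{Reg}}+5D\mathcal E$, which implies $\mathrm{Reg}\le18LD^2+10D\mathcal E$.

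For (c), let $\theta_t=2/(t+1)$ and $\eta=\min\{1/(4L),\,D/(T\bar{\mathcal E})\}$. Start from $\bar x_0=x_1\in\mathcal X$. In round $t$, query $y_t=(1-\theta_t)\bar x_{t-1}+\theta_tx_t$ and announce

$$
M_tg=\frac{t}{\sqrt2\,T}\big(g,\ \langle g,x_t\rangle/D\big).
$$

Then set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta t\hat g_t)$ and $\bar x_t=(1-\theta_t)\bar x_{t-1}+\theta_tx_{t+1}$.

Let $x^*$ minimize $F$ on $\mathcal X$. Put $d_t=x_{t+1}-x_t$ and $\Phi_t=\frac{t(t+1)}2(F(\bar x_t)-F(x^*))$. Since $\bar x_t-y_t=\theta_td_t$, smoothness and convexity at $y_t$ give

$$
\Phi_t-\Phi_{t-1}\le t\langle\mu_t,x_{t+1}-x^*\rangle+L\|d_t\|^2 .
$$

The projection step satisfies

$$
t\langle\hat g_t,x_{t+1}-x^*\rangle\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2-\|d_t\|^2}{2\eta}.
$$

Substitute $\mu_t=\hat g_t-e_t$. Use $L\le1/(4\eta)$ and $-t\langle e_t,d_t\rangle\le\eta t^2\|e_t\|^2+\|d_t\|^2/(4\eta)$, and sum over $t$. This gives

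$$
\Phi_T\le\frac{2D^2}\eta+\eta T^2\sum_t\|e_t\|^2-\sum_tt\langle e_t,x_t-x^*\rangle .
$$

The last sum equals $\sqrt2\,T\,\langle\sum_tM_te_t,(-x^*,D)\rangle$. By Theorem 1, its absolute value is at most $2TD\mathcal E$, and $\sum_t\|e_t\|^2\le\mathcal E^2$. Hence $\Phi_T\le8LD^2+5TD\bar{\mathcal E}$, which proves (c) for the output $\bar x_T$. ∎

### B.2 Proof of Theorem 3

Under the loss $\pm hx$, let each draw take the values $\sigma/2$ and $-\sigma/2$ with mean $\pm h$, regardless of the query. For small $c_0$ we have $h\le\sigma/4$. The noise is then bounded by $\sigma$, and the Kullback–Leibler divergence between the two laws of one draw is at most $16h^2/\sigma^2$. By Pinsker's inequality, the laws $P^\ell_+$ and $P^\ell_-$ of $\ell$ draws are at total variation distance $v_\ell\le3h\sqrt\ell/\sigma$.

It suffices to make the laws of the full table of reports differ by at most $1/2$ in total variation. Under one of the two losses, the output is then zero or has the wrong sign with probability at least $1/4$. Its error in that event is at least $hD$.

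If $h\le\sigma/(6\sqrt{mT})$, this holds without any corruption. For small $c_0$, the only other case is

$$
h\le\frac{c\,\sigma W'}{mT},\qquad c=\frac1{288e},
$$

where $W'$ is defined as follows. Round each $\ell_b$ down to a power of two. Let $P_k$ be the number of entries rounded to $2^k$, and put $W_k=P_k2^{k/2}$ and $W'=\sum_kW_k$. Then $W'\ge\sum_b\sqrt{\ell_b/2}$.

*Assigning time scales to workers.* At most $\log_2T+1<m/2$ levels are nonempty. The levels with $W_k\ge W'/m$ therefore carry at least half of $W'$. We can thus assign every worker to one of these levels so that level $k$ receives

$$
m_k\le\lceil2mW_k/W'\rceil\le3mW_k/W'
$$

workers. For a worker at level $k$, cut $[T]$ into at most $2T/2^k$ segments of length at most $2^k$.

*The attack.* Corrupt each segment independently, with probability $\epsilon_\ell=v_\ell/(1+v_\ell)$ if its length is $\ell$. Under the loss $\pm hx$, fill a corrupted segment with a sample from $Q_\pm=(P^\ell_\mp-P^\ell_\pm)_+/v_\ell$. Then

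$$
(1-\epsilon_\ell)P^\ell_++\epsilon_\ell Q_+=(1-\epsilon_\ell)P^\ell_-+\epsilon_\ell Q_- ,
$$

so the table of reports has the same law under both losses.

*Feasibility.* The expected number of corrupted segments at level $k$ is at most

$$
m_k\cdot\frac{2T}{2^k}\cdot\frac{3h2^{k/2}}\sigma\le18cP_k .
$$

Similarly, the expected number of workers corrupted in a given round is at most $9c\sum_kP_k2^k/T\le9cf$. A sum of independent indicators with mean at most $18cp$ reaches the integer $p\ge1$ with probability at most $(18ce)^p=16^{-p}$. Hence some round has more than $f$ corrupted workers with probability at most $T16^{-f}\le1/16$.

The schedule respects the list if, for each nonempty level $k$, the number of corrupted segments at levels at least $k$ is at most $p_k=\sum_{k'\ge k}P_{k'}$. Indeed, we can then assign segments to entries in decreasing order of level. The $p_k$ are distinct positive integers, so this condition fails with probability at most $\sum_{p\ge1}16^{-p}=1/15$.

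If either condition fails, the adversary corrupts no one. This changes each of the two laws by less than $1/7$ in total variation. They therefore differ by less than $1/2$. ∎

### B.3 Proof of Corollary 1

By the Cauchy–Schwarz inequality, $W\le(P\sum_b\ell_b)^{1/2}\le\sqrt{PfT}$. The list of $P$ copies of $\lfloor fT/P\rfloor$ attains this bound within a factor $\sqrt2$. Since $\sqrt{PfT}/(mT)=\sqrt{\delta P/(mT)}$, the claim follows from Theorems 2 and 3. ∎

## C Adversarial Setting

**Proof of Theorem 4.** In round $t$, query $x_t$ and announce $M_tg=(g,\langle g,x_t\rangle/D)/\sqrt2$. Update

$$
x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\hat g_t),\qquad\eta_t=\sqrt2D\Big(\sum_{\tau\le t}\|\hat g_\tau\|^2\Big)^{-1/2},
$$

making no move while the sum is zero. Projection is nonexpansive, so for every $x\in\mathcal X$,

$$
\langle\hat g_t,x_t-x\rangle\le\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2\eta_t}+\frac{\eta_t}2\|\hat g_t\|^2 .
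$$

The step sizes are nonincreasing and $\mathcal X$ has diameter at most $2D$. Moreover, $\sum_ta_t/(\sum_{\tau\le t}a_\tau)^{1/2}\le2(\sum_ta_t)^{1/2}$ for nonnegative $a_t$. Summing over $t$ gives

$$
\sum_t\langle\hat g_t,x_t-x\rangle\le2\sqrt2D\Big(\sum_t\|\hat g_t\|^2\Big)^{1/2}.
$$

On the event of Theorem 1, we have $(\sum_t\|\hat g_t\|^2)^{1/2}\le(\sum_t\|\mu_t\|^2)^{1/2}+\mathcal E$. On the same event, for all $x\in\mathcal X$,

$$
\Big|\sum_t\langle e_t,x_t-x\rangle\Big|=\sqrt2\,\Big|\Big\langle\sum_tM_te_t,\,(-x,D)\Big\rangle\Big|\le2D\mathcal E .
$$

By convexity, $F_t(x_t)-F_t(x)\le\langle\hat g_t-e_t,x_t-x\rangle$. Adding the two bounds completes the proof. ∎
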